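\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D_+}
\newcommand{\Hb}{\overline H}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\setlist{nosep,leftmargin=2em,topsep=4pt}

\title{How Much Can Pairwise Coordination Lose?\\
A Short Proof of the Guarantees for Agents That Share One Human}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
When several AI agents report to one person, answering one of them keeps the others waiting. Wang, Liu, and Wang (2026) model this conflict and propose the Pairwise Coordination Policy (PCP), which looks one period ahead using the values of one- and two-task problems. Their main theorem assumes exact values and exact minimization, and it has two parts. If no search for missing information can still succeed, PCP costs at most twice the optimum under any tie rule, and under one tie rule the ratio can approach the golden ratio. If search remains useful, a two-sided bound on the Bellman defect, when it holds, yields a bound on the ratio. We give a simpler, self-contained proof of the whole theorem. The main observation is that the upper bound behind the factor two is PCP's own value estimate with every pairwise price raised to its ceiling. Comparing PCP's decision with one test decision then replaces the closed-form prices, the analysis of service priorities, and the charging argument of the original proof. We also prove the underlying reduction of the action set by editing a single period, with no coupling of beliefs and no truncation of the horizon.
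\end{abstract}

\section{Introduction}\label{sec:intro}

A person who delegates work to several AI agents becomes a resource that they share. An agent that finds a detail missing from its instructions can look through old records, carry on with the parts of the job that do not need the detail, or put a question to the person. The last option uses capacity that other agents may need. \citet{wang2026} formulate these choices as a dynamic program of exponential size. Their Pairwise Coordination Policy (PCP) solves only the problems with one or two tasks, assigns each pair a price for sharing the human, and acts greedily on the resulting estimate of future cost.

Why should information about pairs control the cost of a whole portfolio? In an example of theirs, twelve agents each need one answer and have nine periods of other work, and the person gives one answer per period. Any two agents can be answered long before their work ends, so every pair has price zero. Yet the twelve cannot all be answered in time.

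The main theorem of \citet[Theorem~3]{wang2026} limits the damage, provided that the small problems and the greedy step are solved exactly. When no search can succeed, PCP costs at most twice the optimum. When search remains useful, the ratio is bounded if the estimate nearly satisfies the Bellman equation. The theorem is theirs. Our contribution is a simpler proof, which differs from the original in two places.

The first is the factor two. The original proof computes every price in closed form, deduces from the formula which questions PCP may serve ahead of which, and charges each available period of waiting to a task or a pair. We need neither the formula nor the order of service. Each price lies between zero and an explicit ceiling, and it equals the ceiling when the tasks have no work left. Raising all prices to their ceilings gives exactly the upper bound in the theorem. A chain of three inequalities, \eqref{eq:chain} below, shows that this bound falls in each period by at least the cost PCP incurs, in expectation.

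The second is the fact that the restricted set of decisions used by PCP contains an optimal one, on which the result for useful search depends. The original proof uses a coupling of beliefs, a limit of truncated problems, two simulations of whole policies, and an induction on a rank of the state. We edit the decision of one period and check the edit against the value of the problem with capped search. Beyond some failure count that value ignores further failures, so beliefs never have to be compared.

Section~\ref{sec:lit} discusses earlier work and records what we borrow. Section~\ref{sec:model} sets out the model, Section~\ref{sec:pcp} states the guarantees and explains the argument, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:extra} draws two consequences. Appendix~\ref{app:proofs} contains all proofs and relies on no result of the cited papers.

\section{Literature Review}\label{sec:lit}

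The argument draws on three lines of work: models of shared human attention, single-machine scheduling, and Bellman inequalities.

\subsection{Clarification under shared attention}

\citet{horvitz1999} treats the choice between acting and consulting a user as a decision problem, and \citet{dahiya2022} allocate human operators among robots with an index policy. The closest work is \citet{wang2026}, whose proof is the only earlier one we know. Besides the model and the theorem, we take from them the two lower bounds on the optimum, the view of PCP's choice as maximizing a one-period gain, the golden-ratio instances, and the rearrangement of the defect inequalities. The price bounds in our Lemma~\ref{lem:prices} appear in their Lemma~A.2 as consequences of the closed form, and the three edits in the proof of our Lemma~\ref{lem:reduce} are their reductions. What is new is that those bounds alone give the factor two, and that all three edits can be justified within one period.

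\subsection{Scheduling with overlapping work}

Without search, a task answered in period $\tau$ with $x$ units of work completes at time $\max\{x,\tau\}$. The weighted sum of these times is the modified tardiness objective of \citet{kolliopoulos2007}, who approximate it through weighted completion time. With no work, the rule of \citet{smith1956} is optimal. These results explain why a factor of two is natural, but they concern schedules designed for the purpose. PCP is defined implicitly by its value estimate and needs its own analysis.

\subsection{Bellman inequalities and drift}

Bounding total cost by a one-period inequality is classical; see the comparison theorem in \citet[Chapter~14]{meyn2009}. \citet{grune2008} obtain multiplicative guarantees from relaxed Bellman inequalities. \citet{hansen2011} and \citet{hansson2026} bound the loss of greedy policies in stochastic shortest-path problems, and they derive termination from positive period costs, as we do. Comparing a greedy decision with a convenient test decision is familiar from the analysis of MaxWeight scheduling \citep{tassiulas1992}. In our use of this device, the function that the policy minimizes differs from the function whose drift we bound.

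\section{Model}\label{sec:model}

We use the model of \citet{wang2026}, written in terms of its observed state.

\subsection{Tasks, search, and timing}

There are $n$ tasks, each with its own agent and one missing requirement. Task $i$ has state $s_i=(x_i,k_i,z_i)$. It has $x_i\in\{0,\ldots,b_i\}$ units of independent work left and has had $k_i$ failed searches. Its status $z_i$ is $U$ (question unsubmitted), $P$ (question pending), or $R$ (requirement resolved). The task is complete once $x_i=0$ and $z_i=R$. A joint state $s$ is \emph{terminal} if all tasks are complete and \emph{unfinished} otherwise.

A period begins with a controller submitting any set of unsubmitted questions. The human then turns out to be available with probability $a\in(0,1]$, and in that case the controller may have one pending question served. Knowing this, each agent does one unit of remaining work, searches for its unresolved requirement, or waits. Service or a successful search resolves the requirement at the end of the period, and a failed search raises $k_i$ by one. A search succeeds with probability
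\[
 q_i(k_i)=\frac{p_i\alpha_i(1-\alpha_i)^{k_i}}{1-p_i+p_i(1-\alpha_i)^{k_i}},
 \qquad p_i\in[0,1),\quad\alpha_i\in(0,1],
\]
which is nonincreasing in $k_i$ and tends to zero. Given the state and the actions, all these random events are independent of each other and of the past. We write $G_1<G_2<\cdots$ for the available periods, so that $\E G_\ell=\ell/a$.

\subsection{Costs and objective}

Task $i$ costs $w_i>0$ for every period that it begins incomplete, $c_i>0$ per search, and $\kappa_i\ge0$ for submission. Every answer costs $\eta\ge0$. Let $\omega(s)$ be the total weight $w_i$ of the incomplete tasks.

A \emph{plan} $d$ lists the submissions of one period and, for each availability outcome, the service and the agents' actions. It has expected cost $g_d(s)\ge\omega(s)$ and transition law $P_d$. For a function $L$ of the state, put
\[
 T_dL(s)=g_d(s)+\sum_{s'}P_d(s,s')L(s').
\]
A policy $\pi$ chooses plans, possibly at random and on the basis of the history. Its expected total cost is $J^\pi(s)$, and $V^*(s)=\inf_\pi J^\pi(s)$.

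\subsection{Structural properties}

The following standard fact turns one-period inequalities into bounds on total cost.

\begin{lemma}[Comparison]\label{lem:compare}
Let $L$ be bounded and zero at terminal states, and start a policy $\pi$ at $s$. If $T_dL\le L$ at every unfinished state that $\pi$ reaches, for every plan $d$ that it uses there, then $J^\pi(s)\le L(s)$. The same holds with both inequalities reversed.
\end{lemma}

To define the decisions open to PCP, let
\[
 B_{\max}=\sum_iw_ib_i+\frac na\sum_iw_i+\sum_i\kappa_i+n\eta,
 \qquad M_i=\min\{k\ge0:q_i(k)B_{\max}\le c_i\}.
\]
A plan is \emph{reduced} if
\begin{enumerate}[label=(\alph*)]
 \item it submits no question other than the one it would serve if the human were available;
 \item it does not search a task that is being served;
 \item it does not search a task with $k_i\ge M_i$; and
 \item every agent with work left either searches or works.
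\end{enumerate}
Let $\D(s)$ be the set of reduced plans with $P_d(s,s)<1$.

\begin{lemma}[Reduced plans suffice]\label{lem:reduce}
We have $0\le V^*\le B_{\max}$, and $V^*(s)=\min_{d\in\D(s)}T_dV^*(s)$ at unfinished states. Some optimal policy uses a plan in $\D(s)$ at every unfinished state $s$. The same is true of any subset of the tasks considered alone, with the same caps $M_i$.
\end{lemma}

Lemma~\ref{lem:reduce} connects assumptions about $\D$ to the optimum over all policies. It also shows that the one- and two-task values below are the same with or without the caps. Appendix~\ref{app:structure} proves both lemmas.

\section{Coordinating a portfolio: the guarantees of PCP}\label{sec:pcp}

\subsection{Pairwise prices and the policy}

Let $V_i$ be the optimal value of task $i$ alone, and $V_{ij}$ that of tasks $i\ne j$ alone with one human. The \emph{price} of the pair and the \emph{pairwise estimate} are
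\[
 \Delta_{ij}=V_{ij}-V_i-V_j,\qquad H=\sum_iV_i+\sum_{i<j}\Delta_{ij}.
\]
The function $H$ is bounded and zero at terminal states. A resolved task adds exactly $w_ix_i$ to the value of any problem that contains it, so its prices are zero. At an unfinished state $s$, PCP uses a plan that minimizes $T_dH(s)$ over $\D(s)$. The \emph{Bellman defect} is
\[
 \rho(s)=\min_{d\in\D(s)}T_dH(s)-H(s).
\]

\subsection{How large can a price be?}

Let $\A$ be the set of unresolved tasks. A state is in the \emph{human-resolution regime} if $k_i\ge M_i$ for all $i\in\A$. This holds in particular when no remaining search can succeed. For $i,j\in\A$, let $f_i=\eta+\kappa_i\ind{z_i=U}$ be the unpaid fees and let $m_{ij}=\min\{w_i,w_j\}$. Define
\[
 K=\sum_{i\notin\A}w_ix_i+\sum_{i\in\A}f_i,\qquad
 B=\sum_{i\in\A}w_i\max\{x_i,1\},\qquad
 w_\A=\sum_{i\in\A}w_i,\qquad
 Q=\sum_{\substack{i\le j\\ i,j\in\A}}\frac{m_{ij}}a.
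\]
The sum in $Q$ includes the diagonal terms $w_i/a$. To match them, we give each unresolved task a price with itself,
\[
 \Delta_{ii}=V_i-f_i-w_i(x_i-1)^+.
\]

\begin{lemma}[Bounds on the optimum and the prices]\label{lem:prices}
In the human-resolution regime:
\begin{enumerate}[label=(\roman*)]
 \item $V^*\ge K+\max\{B,Q\}$.
 \item For $i,j\in\A$, including $i=j$, the price $\Delta_{ij}$ depends on the state only through $(x_i,x_j)$. It satisfies $0\le\Delta_{ij}\le m_{ij}/a$, with equality on the right if $x_i=x_j=0$.
\end{enumerate}
\end{lemma}

The ceiling $m_{ij}/a$ has a simple meaning. A pair can always let its lighter task wait for one more available period, and without work it can do no better. Appendix~\ref{app:prices} gives the proof.

\subsection{Performance guarantees}

\begin{theorem}[{\citealp[Theorem~3]{wang2026}}]\label{thm:main}
Let PCP use the exact values $V_i$ and $V_{ij}$ and minimize exactly.
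\begin{enumerate}[label=(\roman*)]
 \item \textbf{Human-resolution regime.} From any state $s$ of this regime, and however ties are broken,
 \begin{equation}\label{eq:two}
  J^{\rm PCP}(s)\le K+B+Q-w_\A\le2V^*(s)-K-w_\A\le2V^*(s).
 \end{equation}
 Under the tie rule that prefers neither submitting nor serving, $J^{\rm PCP}/V^*$ tends to $\varphi=(1+\sqrt5)/2$ along a sequence of instances in which no search can succeed.
 \item \textbf{Full search model.} Let $\mathcal S$ be a set of states that no plan in $\D$ leaves with positive probability. Suppose that $-\epsilon_-\omega\le\rho\le\epsilon_+\omega$ at its unfinished states, where $\epsilon_-\ge0$ and $0\le\epsilon_+<1$. Then, for $s\in\mathcal S$,
 \[
  J^{\rm PCP}(s)\le\frac{H(s)}{1-\epsilon_+}\le\frac{1+\epsilon_-}{1-\epsilon_+}\,V^*(s).
 \]
\end{enumerate}
\end{theorem}

The idea for part~(i) is visible once the estimate and the bound are written side by side. With $F=K+\sum_{i\in\A}w_i(x_i-1)^+=K+B-w_\A$ and sums over $\A$,
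\begin{equation}\label{eq:side}
 H=F+\sum_{i\le j}\Delta_{ij},\qquad
 \Hb:=F+\sum_{i\le j}\frac{m_{ij}}a=K+B+Q-w_\A.
\end{equation}
Think of $\Hb$ as a budget. As work proceeds, the fall in $F$ pays for the delay of every task except the unresolved ones with at most one unit of work. Serving the heaviest of these would remove enough prices from $H$ to pay for all of them. PCP's choice removes at least as much from $H$, because PCP is greedy. It removes at least as much again from $\Hb$, because every price is below its ceiling.

For example, let $a=0.5$ and suppose that two such tasks have weights $2$ and $1$. The shortfall in the period is $3$. Serving the heavier one would remove prices of $4$ and $2$ with probability $0.5$, which covers it. PCP may serve some other task, and we never need to find out which.

Part~(ii) follows from Lemmas~\ref{lem:compare} and~\ref{lem:reduce} applied to two multiples of $H$. Appendix~\ref{app:main} proves both parts.

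\section{Conclusion}\label{sec:conclusion}

We have reproved the guarantees of PCP from one-period inequalities. Two lessons emerge. First, when search is exhausted, the factor two requires very little of the prices: they must stay between zero and their ceilings, and reach the ceilings when the work runs out. Second, the restrictions on the controller can be justified by local edits once the capped problem is taken as the reference.

The proof has limits. It does not improve the constants, so the gap between $\varphi$ and $2$ remains. It does not recover the closed-form prices or the service priorities of \citet{wang2026}, which have independent interest. When search remains useful, the guarantee is still conditional on the Bellman defect.

\appendix
\numberwithin{equation}{section}
\numberwithin{corollary}{section}

\section{Additional Results and Discussion}\label{app:extra}

Neither result in this appendix is used to prove Theorem~\ref{thm:main}. The first recovers the cases in which \citet{wang2026} show PCP to be optimal.

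\begin{corollary}[Exact cases]\label{cor:exact}
With exact values and minimization, PCP is optimal from any state with at most two unresolved tasks. It is also optimal from any state of the human-resolution regime with $x_i\le1$ for all $i\in\A$.
\end{corollary}

The second shows that the factor two tolerates errors in the prices and, at a proportional loss, in the minimization.

\begin{corollary}[Other prices and inexact minimization]\label{cor:robust}
In the human-resolution regime, form $\widetilde H$ as in~\eqref{eq:side} from any symmetric prices $\widetilde\Delta_{ij}$ that have the properties in Lemma~\ref{lem:prices}(ii). Let $0\le\delta<1$, and let $\pi$ always use a plan in $\D(s)$ that minimizes $T_d\widetilde H(s)$ over $\D(s)$ to within $\delta\omega(s)$. Then $J^\pi\le\Hb/(1-\delta)\le2V^*/(1-\delta)$.
\end{corollary}

The original proof rests on the fact that PCP never serves a lighter task ahead of an unresolved one with at most one unit of work. This can fail for the policies of Corollary~\ref{cor:robust}, even with $\delta=0$. Take $a=1$, no fees, and $\widetilde\Delta_{ij}=m_{ij}\ind{x_i=x_j}$. Let one task have weight $3$ and no work, and let three tasks have weight $2$ and two units of work each. Serving the first lowers the next value of $\widetilde H$ by $3$, and serving any other lowers it by $6-2=4$. The heaviest task is kept waiting, yet the guarantee holds.

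\section{Proofs}\label{app:proofs}

\subsection{Proofs of Lemmas~\ref{lem:compare} and~\ref{lem:reduce}}\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $S_t$ be the state after $t$ periods and $J_t$ the expected cost of those periods. The sequence $J_t+\E L(S_t)$ starts at $L(s)$. By hypothesis, it is nonincreasing in the first case and nondecreasing in the second. In the first case $J^\pi(s)=\lim_tJ_t$ is finite because $L$ is bounded, and in the second we may assume it is finite. Since $J^\pi(s)\ge t\,(\min_iw_i)\Pr(S_t\text{ is unfinished})$, this probability tends to zero. Hence $\E L(S_t)\to0$, and the sequence converges to $J^\pi(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Call a plan \emph{capped} if it obeys rule~(c). Let $W(s)$ be the infimum of $J^\pi(s)$ over policies that use only capped plans. Conditioning on the first period gives, at unfinished states,
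\begin{equation}\label{eq:capped}
 W(s)=\min_{d\text{ capped}}T_dW(s).
\end{equation}
Submitting every question, working without pause, and serving whenever possible completes task $i$ within $b_i+G_n$ periods. Thus $0\le W\le B_{\max}$.

Take any plan $d$ at an unfinished state $s$. None of the following three edits increases $T_dW(s)$.
\begin{enumerate}
 \item \emph{Replace each search that violates (b) or (c) by waiting, one at a time.} This saves $c_i$. Condition on availability and on the other searches. If task $i$ is being served, the search has no effect on $W$. Otherwise $k_i\ge M_i$. A failure then leads to the same value of $W$ as waiting, because capped policies never search $i$ again. A success lowers $W$ by at most $B_{\max}$. The expected benefit of the search is therefore at most $q_i(k_i)B_{\max}\le c_i$.
 \item \emph{Make each waiting agent work, if it has work left.} This costs nothing now, and $W$ is nondecreasing in $x_i$: with less work, the controller can follow the same policy and wait in place of the surplus work.
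 \item \emph{Cancel each submission that violates (a), one at a time.} This saves $\kappa_i$, and its only possible effect on the next state is to make $z_i$ equal $U$ instead of $P$. That raises $W$ by at most $\kappa_i$, because the question can be submitted at the start of the next period.
\end{enumerate}
The edited plan is reduced. So the minimum of $T_dW(s)$ over \emph{all} plans is attained by a reduced plan $d^*(s)$. Reduced plans are capped, and~\eqref{eq:capped} gives
\[
 T_{d^*(s)}W(s)=W(s)\le T_dW(s)\qquad\text{for every plan }d.
\]
Since $g_{d^*(s)}(s)>0$, the equality rules out a sure return to $s$, so $d^*(s)\in\D(s)$. By Lemma~\ref{lem:compare}, the policy $d^*$ satisfies $J^{d^*}\le W\le J^\pi$ for every policy $\pi$. Hence $d^*$ is optimal and $W=V^*$. For a subset of the tasks the bound $W\le B_{\max}$ still holds, and the argument is unchanged.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prices}}\label{app:prices}

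By Lemma~\ref{lem:reduce}, in the portfolio and in each subproblem we need consider only policies of finite cost that never search and that work without pause. Such a policy answers the tasks $i\in\A$ in distinct available periods $\tau_i$, and its cost is
\begin{equation}\label{eq:cost}
 K+\sum_{i\in\A}w_i\max\{x_i,\tau_i\}.
\end{equation}
The fees do not depend on when questions are submitted, so all may be submitted at once and served in any order. It follows that the prices depend on the state only through the remaining work.

\emph{Part (i).} Since $\tau_i\ge1$, we have $V^*\ge K+B$. Sort the weights in $\A$ as $w_{(1)}\ge w_{(2)}\ge\cdots$. The $\ell$th answer comes no earlier than $G_\ell$, so the rearrangement inequality gives $\sum_iw_i\tau_i\ge\sum_\ell w_{(\ell)}G_\ell$. The right side has mean $\sum_\ell\ell\,w_{(\ell)}/a=Q$. Thus $V^*\ge K+Q$.

\emph{Part (ii).} A single task is best answered at $G_1$, so
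\[
 V_i=f_i+w_i\E\max\{x_i,G_1\},\qquad
 \Delta_{ii}=w_i\E\bigl[\max\{x_i,G_1\}-(x_i-1)^+\bigr].
\]
The bracket lies in $[0,G_1]$ and equals $G_1$ when $x_i=0$. This settles $i=j$.

In a pair, neither task is answered before $G_1$, so $\Delta_{ij}\ge0$. Answering the heavier task at $G_1$ and the other at $G_2$ gives $\Delta_{ij}\le m_{ij}\E[G_2-G_1]=m_{ij}/a$. If $x_i=x_j=0$, part~(i) for the pair gives $V_{ij}\ge f_i+f_j+(w_i+w_j+m_{ij})/a=V_i+V_j+m_{ij}/a$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The factor two.}
Fix an unfinished state $s$ in the regime. Reduced plans do not search, so they preserve the regime. Such a plan is determined by the task $j\in\A$ that it serves if the human is available, with $j=0$ standing for no service. Every plan $j\in\A$ belongs to $\D(s)$, and plan $0$ does if any work remains.

Let $s^0$ be $s$ with each $x_i$ replaced by $(x_i-1)^+$, and let $s^j$ be $s^0$ with task $j$ resolved. For $L=H$ or $L=\Hb$, a submission merely moves $\kappa_j$ from $L$ to the current cost. Hence
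\begin{equation}\label{eq:step}
 T_jL(s)=\omega(s)+L(s^0)-a\Gamma_j(L),\qquad\text{where }\
 \Gamma_j(L)=L(s^0)-L(s^j)-f_j,\quad\Gamma_0(L)=0.
\end{equation}

Let $\Z=\{i\in\A:x_i\le1\}$, with total weight $w_\Z$. Let $h$ be a heaviest task in $\Z$. If $\Z$ is empty, then some work remains, and we take $h=0$. We claim that PCP's plan $j$ satisfies
\begin{equation}\label{eq:chain}
 \Gamma_j(\Hb)\ \ge\ \Gamma_j(H)\ \ge\ \Gamma_h(H)\ \ge\ \frac{w_\Z}a.
\end{equation}
For the first inequality, \eqref{eq:side} and Lemma~\ref{lem:prices}(ii) express $\Hb-H$ as a sum of nonnegative terms over pairs of unresolved tasks. Resolving $j$ deletes some terms and leaves the others unchanged. The second inequality holds by~\eqref{eq:step}, because PCP minimizes $T_dH(s)$ and plan $h$ is a candidate. The third is trivial if $h=0$. Otherwise no task in $\Z$ has work left at $s^0$, so $F(s^0)-F(s^h)=f_h$, and Lemma~\ref{lem:prices}(ii) gives
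\[
 \Gamma_h(H)=\sum_{i\in\A}\Delta_{hi}(s^0)\ge\sum_{i\in\Z}\frac{m_{hi}}a=\frac{w_\Z}a.
\]

In passing from $s$ to $s^0$, the value of $Q$ is unchanged, and $F$ falls by $w_i$ for each incomplete task outside $\Z$. Thus $\omega(s)+\Hb(s^0)=\Hb(s)+w_\Z$. By~\eqref{eq:step} and~\eqref{eq:chain},
\begin{equation}\label{eq:drift}
 T_j\Hb(s)=\Hb(s)+w_\Z-a\Gamma_j(\Hb)\le\Hb(s).
\end{equation}
The function $\Hb$ is bounded and zero at terminal states, so Lemma~\ref{lem:compare} gives $J^{\rm PCP}\le\Hb$. By Lemma~\ref{lem:prices}(i), $\Hb=(K+B)+(K+Q)-K-w_\A\le2V^*-K-w_\A$. This proves~\eqref{eq:two}.

\paragraph{The golden ratio.}
Take $a=1$, $\eta=0$, and $n\ge5$ unsubmitted tasks with $w_i=1$, $p_i=\kappa_i=0$, and $x_i=b=\lfloor n/\varphi\rfloor$. By~\eqref{eq:cost},
\[
 V^*=\sum_{\ell=1}^n\max\{b,\ell\}=\tfrac12(n^2+b^2)+O(n).
\]
At the end of a period $t\le b-2$, every task has $y=b-t\ge2$ units of work. Any two tasks can be answered within $y$ further periods, so $V_i=y$, $V_{ij}=2y$, and $H=ny$, whichever task was served. All reduced plans therefore tie in these periods, and the tie rule serves no one. Together with~\eqref{eq:two}, this gives
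\[
 \sum_{\ell=1}^n(b-2+\ell)\le J^{\rm PCP}\le nb+\tfrac12n(n-1).
\]
Both sides are $nb+n^2/2+O(n)$. Hence $J^{\rm PCP}/V^*\to(1+2/\varphi)/(1+1/\varphi^2)=\varphi$.

\paragraph{The full search model.}
Started in $\mathcal S$, both PCP and the optimal policy of Lemma~\ref{lem:reduce} stay there. At an unfinished state, PCP's plan $d$ satisfies $T_dH-H=\rho\le\epsilon_+\omega\le\epsilon_+g_d$. This says that $T_dL\le L$ for $L=H/(1-\epsilon_+)$, so $J^{\rm PCP}\le H/(1-\epsilon_+)$ by Lemma~\ref{lem:compare}. The optimal policy's plan $d$ lies in $\D$, so $T_dH-H\ge\rho\ge-\epsilon_-g_d$. This says that $T_dL\ge L$ for $L=H/(1+\epsilon_-)$, so $V^*\ge H/(1+\epsilon_-)$ by the same lemma. \qed

\subsection{Proofs for Appendix~\ref{app:extra}}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
No plan leaves the set of states with at most two unresolved tasks. On this set $H=V^*$, so $\rho=0$ by Lemma~\ref{lem:reduce}, and Theorem~\ref{thm:main}(ii) applies with $\epsilon_+=\epsilon_-=0$. In the second case $B=w_\A$, so~\eqref{eq:two} and Lemma~\ref{lem:prices}(i) give $J^{\rm PCP}\le K+Q\le V^*$.
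\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
The derivation of~\eqref{eq:chain} uses only the properties in Lemma~\ref{lem:prices}(ii). It therefore applies to $\widetilde H$, with a loss of at most $\delta\omega/a$ in the middle inequality. In place of~\eqref{eq:drift} we obtain $T_d\Hb\le\Hb+\delta\omega\le\Hb+\delta g_d$. Apply Lemma~\ref{lem:compare} to $\Hb/(1-\delta)$, and recall that $\Hb\le2V^*$.
\end{proof}

\end{document}
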